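# One Logarithm per Site: Convex Pareto Curves of Distributed Query Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Yannakakis showed that, when a query is a sequence of "strides" and communication is free, its convex cost-delay Pareto curve has no more vertices than there are bids. We determine what becomes of this bound when the bids come from $s$ sites and shipping a result has a cost and a delay. For every fixed $s\ge2$ we construct instances with $N$ bids and $\Omega(N(\log N/\log\log N)^{s-1})$ vertices, and we prove that no instance has more than $N(\log N)^{s-1}(\log\log N)^{O(1)}$. Thus the exponent of the logarithm is exactly $s-1$. The same bounds hold for the breakpoints of parametric shortest paths in layered graphs with $N$ edges and fixed width $s$. For query trees with additive delays we show that the worst case is instead polynomial, of degree $\Theta(\log s)$.

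## 1 Introduction

A trade-off curve helps a user only if it is small enough to compute. Pareto curves seldom are. Their convex hulls are often much smaller, and they still contain the best solution for every user who puts a fixed price on time.

The Mariposa database system [SAP+] is a good example. It cuts a query into *strides* that run one after another, collects bids for each stride, and combines the bids greedily. Papadimitriou and Yannakakis [PY] proved that the greedy algorithm, run to completion, traces the *convex Pareto curve*. They concluded that for $N$ bids this curve has at most $N$ vertices, can be computed in time $O(N\log N)$, and contains the optimum for every convex budget function. They also introduced a model in which bids belong to sites and communication is charged for. They extended their approximation scheme to that model, but not their results on the convex curve. How much of these results survives?

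With $s$ sites, this is a question about parametric shortest paths in a layered graph of width $s$. Gusfield's halving argument [Gus] bounds the number of vertices by $O(N^{1+\log s})$; polynomial bounds for bounded treewidth appear in [FS, Epp]. Gajjar and Radhakrishnan [GR] showed that the combinatorial property behind this argument permits $N^{\Omega(\log s)}$ paths. The superpolynomial lower bounds of [Car, MS, GR] need more width at every level of their recursion, so at fixed width they gain only a constant factor. The best lower bound for fixed $s$ that we know how to extract from the literature is $\Omega(N\alpha(N))$, from envelopes of segments [WS], where $\alpha$ is the inverse Ackermann function.

In this paper we show that *each additional site costs one logarithm*. For every fixed $s\ge 2$ we construct instances with $\Omega(N(\log N/\log\log N)^{s-1})$ vertices (Theorem 1). The sites lie on a line, and shipping is charged by distance. So the linear bound fails for two sites, and no bound $O(N\log^cN)$ holds for all fixed $s$. We then prove that the construction is optimal for every fixed $s$, up to a power of $\log\log N$ (Theorem 2). This also gives a fast exact algorithm for convex budgets (Corollary 3).

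The upper bound depends on the strides forming a sequence. On binary query trees, even when all delays simply add up, the curve can have $N^{\Omega(\log s)}$ vertices (Theorem 4).

Section 2 describes the model and its relation to shortest paths. Section 3 contains the construction, Section 4 the matching upper bound, and Section 5 the case of trees.

## 2 Background

Throughout, $s$ is fixed, and hidden constants may depend on it. Logarithms are binary. We write $[A]$ for 1 if the statement $A$ holds, and for 0 otherwise.

### 2.1 Strides, Bids and Sites

An instance of the `multi-site coordinator problem` is a sequence of strides, each with a nonempty list of bids. A bid names one of $s$ sites, a cost and a delay. For each stride and each ordered pair of sites we are also given the cost and delay of shipping the result of the stride between them. A *plan* selects one bid per stride. Its cost $c$ and delay $d$ are summed over the selected bids and the shipments between consecutive ones. This is the model described at the end of Section 3 of [PY], with shipping data as in their Section 4.

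The *vertices* of the convex Pareto curve are the points $(d,c)$ that, among the points of all plans, uniquely minimize $c+\lambda d$ for some $\lambda>0$. Let $V_s(N)$ be the largest number of vertices in an instance with at most $N$ bids. We call $\lambda$ the *time*; it should not be confused with the delay.

### 2.2 Parametric Shortest Paths

A layered graph of *width* $s$ has layers $0,\dots,n$ of at most $s$ vertices each. Its edges, possibly parallel, cross the $n$ *gaps* between consecutive layers, and their lengths are affine in $\lambda$. A path from the first layer to the last is *extreme* if at some time it is the only shortest path between its endpoints. Let $\gamma_s(n)$ be the supremum of the number of extreme paths per edge, over such graphs with at most $n$ gaps, none of them empty.

Represent strides and shipments by alternate gaps, with lengths $c+\lambda d$. After a small perturbation to break ties, each vertex of the curve gives its own extreme path. Hence $V_s(N)=O(N\gamma_s(2N))$.

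The two halves of an extreme path are extreme, and each is shortest during an interval of time. So for fixed first, middle and last vertices there are at most as many extreme paths as halves. This is Gusfield's argument. It gives $\gamma_s(2n)\le s\gamma_s(n)$, and therefore

$$\gamma_s(n)\le s^{\lceil\log n\rceil}.\tag{1}$$

Both of our main bounds use the fact that edges can be switched on and off.

**Lemma 1** *Let $\Lambda$ be a finite set of times. Suppose that for each gap $\Lambda$ is split into phases of consecutive times, and that the gap has a separate set of edges for each phase. We can add a common affine function to the edges of each phase so that the following holds at every time in $\Lambda$. If two vertices are joined by a path of current edges, then their shortest paths among all edges are exactly their shortest paths among current edges.*

**Proof.** Let points $\mu_1<\mu_2<\cdots$ outside $\Lambda$ separate the phases of a gap. Add $M\sum_{i<q}(\mu_i-\lambda)$ to the edges of phase $q$. At each time of $\Lambda$ the current phase receives strictly the smallest addition, so it suffices to take $M$ large. □

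## 3 The Multi-Site Coordinator Problem

**Theorem 1** *For every fixed $s\ge2$,*
$$V_s(N)=\Omega\big(N(\log N/\log\log N)^{s-1}\big).$$
*This holds even if the cost and the delay of shipping from site $a$ to site $b$ are both $M|a-b|$, with the same $M$ for all strides.*

The good plans will move from site 1 to site $s$ in $s-1$ steps, and each step will contribute a factor $\log N/\log\log N$. This factor comes from the following configuration. Its digit-reversed point set is familiar from range searching [Cha], and the same ratio arises for incidences between points and rectangles [BCS+].

**Lemma 2** *Let $K,r\ge2$ be integers and $X=K^r$. There are points $(x,h_x)$ for $x=0,\dots,X-1$, a set of $rX/K$ segments whose endpoints have half-integer abscissas, and a linear order of all the points and segments, with the following property. Among the segments that precede a point and cover its abscissa, exactly $r$ pass through it. These have distinct slopes, and all the others pass above it.*

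**Proof.** Write $x=\sum_{i=1}^r x_iK^{i-1}$ in base $K$, and put $h_x=\sum_i x_iK^{r-i}$. For each $j\le r$ and each $z<X$ with $z_j=0$, let $S(j,z)$ be the segment through $(z,h_z)$ with slope $K^{r-2j+1}$. It covers the integers that agree with $z$ in all digits after the $j$th, and extends $1/2$ beyond them on each side. At such an integer $x$, its height minus $h_x$ is

$$\sum_{i<j}(z_i-x_i)K^{r-i}+\xi K^{r-j},\qquad\text{where }\ \xi=\sum_{i<j}(x_i-z_i)K^{i-j}\in(-1,1).$$

This is zero if $(z_1,\dots,z_{j-1})=(x_1,\dots,x_{j-1})$. It is positive if the first string is lexicographically larger, because the first sum is then at least $K^{r-j+1}$.

List the points by decreasing $h_x$. Insert $S(j,z)$ just before the first point whose digits begin with $z_1,\dots,z_{j-1}$. Then $S(j,z)$ precedes $x$ exactly in the two cases above. For each $j$, exactly one segment covering $x$ falls under the first case. □

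To apply the configuration repeatedly we borrow an idea of Carstensen [Car] and of Mulmuley and Shah [MS]: the optimal solution should reveal the time through a sum of local quantities.

Consider tuples $p=(p_1\le\dots\le p_i)$ of *positions* in $\{1,\dots,n\}$. A *term* is a function
$$\ell(\lambda)\,[\lambda\in J]\,[p_a\in A],$$
where $\ell$ is affine, $J$ is an interval of times, and $A$ is an interval of positions. An *$i$-clock* of *size* $Z\ge n$ consists of two sums $\Phi$ and $\rho$ of at most $Z$ terms each, and a finite set of times called *ticks*. We require that:

1. every $\ell$ in $\rho$ is constant, and no tick is an endpoint of any $J$;
2. at every tick $\tau$, the function $\Phi(\cdot,\tau)$ has a unique minimizer $p(\tau)$, and $\rho(p(\tau),\tau)=\tau$.

**Lemma 3** *Fix $m\ge1$. Let $r\ge2$ and $T\ge1$ be integers, $K=r^m$ and $X=K^r$. For $1\le i\le m$ there is an $i$-clock of size $O(TX^i)$ with $T(rX)^i$ ticks.*

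**Proof.** We use induction on $i$. For $i=1$, start with one "old" position and $T$ old ticks more than $2X$ apart. For $i>1$, start with the $(i-1)$-clock $(\Phi,\rho)$. Stretch its time axis, scaling $\rho$ accordingly, until the old ticks are more than $2X$ apart and, within distance $X$ of each old tick $\tau$, no term is switched on or off and $p(\tau)$ remains the unique minimizer.

Lay out new positions in the order of Lemma 2. Each segment $S$ gets one position, also called $S$, and each point $x$ gets a copy $B_x$ of the old positions. A new tuple is $(q\le p_1\le\dots\le p_{i-1})$. Let $S(\cdot)$ be the height function of $S$ and $\sigma_S$ its slope. Summing over old ticks and segments, put

$$\Psi=\sum_{\tau,S}\Big(S(\lambda-\tau)+\tfrac{\eta}{2}\sigma_S^2-C\Big)\,[S\text{ covers }\lambda-\tau]\,[q=S].$$

Here $\eta>0$ is small, and $C$ is large enough to make every term negative when it is switched on.

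The new ticks are the times $\tau+x-\eta\sigma_S$, where $\tau$ is an old tick and $S$ is one of the $r$ segments that Lemma 2 provides for the point $x$. For small $\eta$ they are distinct, and they avoid the endpoints of all the time intervals that we use. At such a tick, the value of $\Psi$ at a segment $S'$ covering $x$ is

$$S'(x)+\tfrac\eta2\big((\sigma_{S'}-\sigma_S)^2-\sigma_S^2\big)-C,$$

and its value at every other position is zero. By Lemma 2, for small $\eta$:

$(*)$ Among the positions up to the end of $B_x$, the unique minimizer of $\Psi$ is $q=S$.

For $i=1$, let $I_{\tau x}=[\,|\lambda-\tau-x|<1/2\,]$. With $M$ large, $(*)$ shows that the following is a clock:

$$\Phi'=\Psi+M\sum_{\tau,x}I_{\tau x}[q\text{ is after }B_x],\qquad \rho'=\sum_{\tau,x}(\tau+x)I_{\tau x}-\sum_S\eta\sigma_S[q=S].$$

For $i>1$ we cannot afford a term for each pair $(\tau,x)$, so we let the old clock find $x$. Let $b(t)$ count the copies that begin at or before position $t$. Let $\Pi$ be $b(p_{i-1})-b(p_1)$ plus the number of $p_a$ that are positions of segments. This is a sum of $O(X)$ terms. It is nonnegative, and it vanishes exactly when all the $p_a$ lie in one copy. Let $\Phi_x,\rho_x$ be the old sums moved to $B_x$; they vanish when the $p_a$ lie in another copy. Put

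$$\Phi'=M\Pi+\sum_x\Phi_x+\varepsilon\sum_x\Big((x^2-2x\lambda)[p_1\in B_x]+2x\rho_x\Big)+\varepsilon^2\Psi,$$

$$\rho'=\sum_x\big(\rho_x+x[p_1\in B_x]\big)-\sum_S\eta\sigma_S[q=S].$$

There are finitely many ticks and tuples. So for large $M$ and small $\varepsilon$, the four parts of $\Phi'$ are minimized lexicographically at every new tick.

Consider the tick $\lambda=\tau+x-\eta\sigma_S$. The first two parts force $(p_1,\dots,p_{i-1})$ to be the copy of $p(\tau)$ in some $B_y$, and they do not distinguish between copies. The third part is then $\varepsilon(y^2-2y(\lambda-\tau))$. It selects the integer nearest to $\lambda-\tau$, which is $y=x$. By $(*)$, the fourth part selects $q=S$. At this tuple $\rho'=\lambda$, as required.

Finally, $\Psi$ has $T(rX)^i/K\le TX^i$ terms. The remaining terms and the positions number $O(X)$ times the old size, or $O(TX)$ when $i=1$. □

**Proof of Theorem 1.** Let $m=s-1$. Take an $m$-clock of size $Z$, with rational data and with time shifted so that all ticks are positive. Use strides $0,\dots,n$, where stride 0 has bids only at site 1 and stride $n$ only at site $s$. If the shipping rate $M$ is large, only plans with nondecreasing sites compete. They correspond to the tuples $p$, where $p_a$ is the first stride executed at a site larger than $a$. For these plans,

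$$[t\le p_a\le t']=[\mathrm{site}(t')>a]-[\mathrm{site}(t-1)>a].$$

So every term of $\Phi$ and $\rho$ splits into two *summands*, each depending only on the time and on the site of one stride.

Divide time into phases for each stride, at the endpoints of the intervals $J$ of its summands. There are $O(Z)$ phases in all. Create one bid for each phase and permitted site, whose function $c+\lambda d$ is the total of the stride's summands from $\Phi$, and apply Lemma 1 to the ticks. Adding a common constant to the costs and delays of all bids, and scaling, makes them positive integers.

At each tick $\tau$ there is now a unique optimal plan. It determines $p(\tau)$ and the current phase of every stride, and hence the value of $\rho$, which is $\tau$. So different ticks give different vertices.

We have $O(TX^m)$ bids and at least $r^mTX^m$ vertices, where $X^m=r^{m^2r}$. Take the largest $r$ with $X^m\le\sqrt N$, so that $r=\Theta(\log N/\log\log N)$, and take $T=\Theta(N/X^m)$. □

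One consequence concerns any greedy algorithm that, like Mariposa's, adopts a previously unused bid in every step. Already with two sites, it can miss all but a vanishing fraction of the vertices.

For layered graphs, the construction does not need parallel edges. Write each summand as a combination of at most two whose time intervals have the form $(\mu,\infty)$, and spend two gaps on each of these. Both gaps have edges $a\to a$ of length 0. The first also has edges $a\to a+1$ and the second edges $a+1\to a$ (mod $s$), of length $M'(\mu-\lambda)$ with $M'$ large. For a summand from $\Phi$, add its value at site $a$ to the edge $a\to a+1$. The detour is taken exactly at the ticks after $\mu$.

## 4 Thus Far and No Further

The plans of Theorem 1 never return to a site. We now show that returning cannot raise the exponent.

**Theorem 2** *For every fixed $s$ and all large $n$, we have $\gamma_s(n)\le(\log n)^{s-1}(\log\log n)^{O(1)}$. Consequently $V_s(N)\le N(\log N)^{s-1}(\log\log N)^{O(1)}$, and by Theorem 1,*
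$$V_s(N)=N(\log N)^{s-1+o(1)}.$$

We will count systems of disjoint shortest paths. A system of $s$ paths fills every layer, so it is optimized in each gap separately and changes rarely. We descend from systems of $s$ paths to single paths, paying one logarithm per step.

Fix a graph of width $s$ with $n\ge2$ nonempty gaps and $N\ge n$ edges, and let $L=\log n$. Choose a witnessing time for each extreme path. From now on time ranges over this finite set, and a *period* is a set of consecutive times. Perturb the lengths slightly so that, at each time, no nontrivial combination of them with coefficients $0,\pm1$ vanishes.

**Bundles.** Fix a time and an interval $[t,t']$ of layers, $t<t'$. A *potential* is a function $\pi$ on its vertices whose increase along each edge is at most the length of that edge. The edge is *tight* if equality holds. A *$k$-bundle* is a set of $k$ vertex-disjoint paths from layer $t$ to layer $t'$, all tight for one potential. The *rank* of the interval is the largest size of a bundle on it. (This is a form of tropical rank [DSS].) We use three facts.

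- **(B1)** Subsets and restrictions of bundles are bundles. The 1-bundles are the shortest paths.
- **(B2)** A bundle is the unique cheapest system of disjoint paths between its two sets of endpoints. So an interval has $O(1)$ bundles at any one time.
- **(B3)** The times at which a given system is a bundle form a period, since the conditions are linear in $(\pi,\lambda)$.

The next lemma is the source of the exact exponent. Its part (b) limits the total amount by which the pieces of a path can fall short of belonging to $k$-bundles.

**Lemma 4** *Let $H$ be a $k$-bundle and $F$ a $j$-bundle, on the same interval and at the same time, and let $P\in F$.*

*(a) If $P$ avoids $H$ at $k+2$ layers, then the interval between some two of them has rank greater than $k$.*

*(b) Suppose that the vertices of $F$ lie on $H$ at layers $t_0<\dots<t_r$. Then the piece of $P$ on each $[t_{i-1},t_i]$ belongs to a bundle with endpoints on $H$, of size $k-w_i$, where $\sum_iw_i\le k-j$.*

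**Proof.** Let $\pi_H,\pi_F$ be potentials for the two bundles. We may assume that only the edges of $F$ are tight for $\pi_F$. Indeed, the conditions on $\pi_F$ form a feasible system of difference constraints. By our perturbation, every simple cycle of constraints that involves an edge outside $F$ has nonzero, hence positive, weight. So the system stays feasible if we demand a small slack on all such edges.

Put $\pi=\pi_F-\pi_H$. After moving $\pi_F$ slightly at the vertices outside $F$, none of them has the same value of $\pi$ as a vertex of $P$. Subtract from each edge length the increase of $\pi_H$ along the edge. The reduced lengths are nonnegative and vanish on $H$. They bound the increase of $\pi$, with equality on $F$. Thus $\pi$ is nonincreasing along $H$ and nondecreasing along $F$.

For a subinterval $[t,t']$, let $\alpha\le\beta$ be the values of $\pi$ on $P$ at its ends. Put $\bar\pi=\min(\beta,\max(\alpha,\pi))$. The increase of $\bar\pi$ along an edge is at most the positive part of the increase of $\pi$, so $\pi_H+\bar\pi$ is a potential. The following paths on $[t,t']$ are tight for it:

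- the paths of $H$ with $\pi>\beta$ at layer $t'$;
- the paths of $H$ with $\pi<\alpha$ at layer $t$;
- the paths of $F$ on which $\pi$ stays in $[\alpha,\beta]$, including $P$.

The values of $\pi$ separate the three classes. So the paths are disjoint and form a bundle $B(t,t')$.

For (a), take $F=\{P\}$. At each of the $k+2$ layers, count the vertices of $H$ at which $\pi$ exceeds its value on $P$ in that layer. Two layers $t<t'$ have the same count $u$. Then $B(t,t')$ has $u+(k-u)+1$ paths.

For (b), each layer $t_i$ has $k-j$ vertices on $H$ but not on $F$, which we call holes. Let $a_i$ count the holes at which $\pi$ exceeds its value on $P$ in that layer. In $B(t_{i-1},t_i)$, holes account for $a_i$ paths of the first class and $k-j-a_{i-1}$ of the second. Each path of $F$ accounts for at least one more path: it ends above $\beta$ at a vertex of $H$, or starts below $\alpha$ at a vertex of $H$, or belongs to the third class. Hence $w_i\le a_{i-1}-a_i$, and the sum telescopes to at most $k-j$. □

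**Moving partitions.** A *partition* assigns to each time a set of interior layers, called *cuts*, which divide $[0,n]$ into *blocks*. A *change* is the appearance or disappearance of a cut. A $j$-bundle on a block is *born* if, at the previous time, it was not a bundle or its interval was not a block. Deaths are defined symmetrically. Everything present at the first time counts as appearing, or being born, then.

A partition has *level* $k$ and *weight* $W\ge N$ if

- **(i)** at every time, each interval of rank greater than $k$ contains $O(L)$ cuts;
- **(ii)** it has $O(W)$ changes, and $O(WL^{k-j})$ births of $j$-bundles for each $1\le j\le k$.

We often use the following *overlay principle*. Suppose that each of some objects is alive during a period, and that $O(1)$ are alive at once. Then the number of nonempty sets of objects that are ever alive together is linear in the number of objects. To see this, charge each set to its youngest member.

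For example, by (B1)–(B3) the number of bundles on a single gap is linear in its number of edges. So cutting at every interior layer gives a partition of level $s$ and weight $N$.

Let $R=s(s+1)+1$. A partition of level $k$ is *coarse* if the interval between any two cuts has rank at most $k$, and the cuts come in *groups* of $R$ consecutive cuts that appear and disappear together. In a coarse partition we count every appearance or disappearance of a group as a change. Let $\Gamma=\gamma_{2^s}(\lceil CL\rceil)$ for a sufficiently large constant $C$.

**Lemma 5** *A partition of level $k$ and weight $W$ yields a coarse partition of level $k$ and weight $\Gamma W$.*

**Proof.** Let the integer $D=\Theta(L)$ bound the number of cuts in (i), and let $m=RD$. We maintain a division of the layers into intervals called *tiles*, in the manner of a B-tree. Start with one tile and no cuts, and process the changes one at a time. When a tile has seen $m$ changes, merge it with a neighbor, if it has one, and divide the union into new tiles with between $2m$ and $4m$ cuts each. A sole tile with fewer than $2m$ cuts is simply created anew.

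Every tile has at most $5m$ cuts, and at least $m$ unless it is the only tile. So the process is well defined, and it creates $O(1+W/m)$ tiles.

A tile created with at least $2m$ cuts has $m$ cuts that last throughout its life. Let the $D$th, $2D$th, …, $RD$th of these be its group. These groups form the new partition. The interval between two new cuts contains more than $D$ old cuts, so its rank is at most $k$. There are $O(W)$ changes.

Each new block lies in one tile or two adjacent tiles. Consider it during the period in which these tiles exist. There are $O(1+W/m)$ such pairs of a block and a period. For one pair, only $O(m)$ layers of the block are ever old cuts. Let $b$ be the number of old births of $j$-bundles in the block during the period.

Form an auxiliary graph on these $O(m)$ layers and the two ends of the block. Its vertices in each layer are the $j$-subsets of $\{1,\dots,s\}$. At each time, the first gap within each old block has one edge for each $j$-bundle on that block, with the same endpoint sets and total length. The other gaps have identity edges of length zero.

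A gap's edges change only through a birth, a death, or a change at its left layer or at the next cut. So there are $O(m+b)$ phases, with $O(1)$ edges each. By (B1), (B2) and Lemma 1, distinct $j$-bundles on the new block give distinct extreme paths in a graph of width $2^s$, with $O(m)$ gaps and $O(m+b)$ edges. There are therefore $O(\Gamma(m+b))$ of them, and by (B3) each is born at most once in the period. Summing over all pairs gives $O(\Gamma WL^{k-j})$ births. □

Consider now a coarse partition of level $k$ and weight $W$. A *window* is a sequence of at most $2R$ consecutive blocks, and births on windows are defined as for blocks. *The bounds on births in (ii) also hold for windows.* Indeed, charge a birth on a window to the latest birth among its pieces. At the time of that birth all the pieces are present, so only $O(1)$ bundles on windows can be charged to it. By (B3), each is charged to it at most once.

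An *event* is a change, or the birth or death of a $k$-bundle on a window. There are $O(W)$ events.

**Lemma 6** *The following hold in a coarse partition of level $k$.*

*(a) Given a $k$-bundle, any bundle on the same interval at the same time lies on it at all but at most $R-1$ cuts.*

*(b) At any time, all $k$-bundles on an interval with at least $2R$ cuts agree between its $R$th cut from the left and its $R$th cut from the right.*

*(c) If a union of consecutive blocks sees no event after the first time of a period, then only $O(1)$ different $k$-bundles occur on it during that period.*

**Proof.** By Lemma 4(a), each of at most $s$ paths avoids the $k$-bundle at no more than $k+1$ cuts. This proves (a). So two $k$-bundles occupy the same vertices at one of the first $R$ cuts and at one of the last $R$, and (B2) gives (b).

In (c), each window has the same $k$-bundles throughout the period. For a block that is not among the first or last $R$, apply (b) to the window with $R$ cuts on either side of it. This fixes the restriction of the bundle to that block. The remaining blocks allow $O(1)$ choices. □

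**Lemma 7** *A coarse partition of level $k\ge2$ and weight $W$ yields a partition of level $k-1$ and weight $WL$.*

**Proof.** Build a binary tree of depth $O(L)$ whose leaves are the layers, in order. A node *owns* the groups whose first cut lies below it. Suppose that $v$ owns the groups $g_1,\dots,g_r$, with $r\ge4$. Its *span* runs from the first cut of $g_1$ to the last cut of $g_r$. Its *core* runs from the first cut of $g_2$ to the last cut of $g_{r-1}$.

Call such a node *active* if its span has a $k$-bundle. By Lemma 6(b), all these bundles have the same restriction to the core, whose paths we call the *tracks* of $v$. A descendant of an active node that owns at least four groups is also active, and it inherits its tracks by restriction. An active node without an active parent is a *top* node. Top nodes have disjoint cores.

The new partition omits all cuts strictly inside the cores of active nodes. Its blocks are old blocks and cores of top nodes.

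*Condition (i).* The groups contained in an interval of rank at least $k$ are exactly those owned by some $O(L)$ nodes. Each of these nodes is active or owns at most three groups, so it retains $O(1)$ cuts. At most two other groups meet the interval.

*Changes.* An *epoch* of $v$ is a maximal period during which $v$ is active with the same groups and the same tracks. An event affects the groups, or lies in the span, of at most one node at each depth. By Lemma 6(c) and (B3), a node has $O(1)$ epochs between consecutive events that concern it. So the total number of epochs is

$$Q=O(WL).$$

A *reign* of $v$ is a maximal subperiod of an epoch during which $v$ is a top node. It begins when an epoch of $v$ begins or an epoch of its parent ends, so there are $O(Q)$ reigns.

A cut is omitted exactly when there is a node that has it strictly inside its core, and the lowest such node is active. That node is determined by the cut's group and the two groups on either side. Each node plays this role for $O(1)$ cuts at a time. Hence the new partition has $O(W+Q)=O(WL)$ changes.

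*Counting paths.* Fix $\theta\in\{1,\dots,R\}$. Call the $\theta$th cut of each group a $\theta$-cut, and the interval between consecutive $\theta$-cuts a *link*. Links are windows. Let $C(v)$ be the union of the links in the core of $v$.

Let $v$ be active, and consider a shortest path across $C(v)$ that lies on the tracks at every $\theta$-cut. The *deficit* of its piece on a link is $k$ minus the largest size of a bundle on the link that contains the piece and has its endpoints on the tracks. The deficit of the path is the sum over the links. By (B2), a piece has deficit zero exactly when it follows a track.

For a period $J$ within an epoch of $v$, let $f_w(v,J)$ count the paths that have deficit at most $w$ at some time of $J$. If $J_1,\dots,J_q$ are disjoint subperiods of $J$, then

$$\sum_i f_w(v,J_i)\le f_w(v,J)+s^2q.\tag{2}$$

Indeed, a path counted both in $J_i$ and in an earlier subperiod is, by (B3), shortest at the first time of $J_i$.

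Let $Y_w$ and $Z_w$ be the sums of $f_w(v,J)$ over all reigns and over all epochs, respectively. Clearly $Z_0\le kQ=O(WL)$. We prove by induction that

$$Y_w=O(WL^w),\qquad Z_w=O(WL^{w+1})\qquad(1\le w\le k-1).\tag{3}$$

During an epoch $J$ of $v$, the interval $C(v)$ consists of at most five *parts*. These are the intervals $C(u)$ of its active children $u$, and at most three *extra* links. Let $b(v,J)$ count the $(k-w)$-bundles that occur on the extra links during $J$. Every piece of deficit at most $w$ on an extra link belongs to one of them.

Take a path of deficit at most $w$. If its deficit is zero outside one part, then its restriction to that part determines it, because the rest follows the tracks. Otherwise all its restrictions have deficit at most $w-1$, and we count such paths by the overlay principle. Thus

$$f_w(v,J)\le\sum_uf_w(u,J)+e(v,J),\qquad e(v,J)=O\Big(b(v,J)+\sum_uf_{w-1}(u,J)\Big).\tag{4}$$

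It is essential that the first sum has coefficient 1.

A link is extra for at most one node at a time. So the sum of $b(v,J)$ over all epochs is at most the number of births of $(k-w)$-bundles on windows, plus $O(1)$ per epoch. With (2) and the induction hypothesis, the sum $E$ of all the $e(v,J)$ satisfies

$$E=O(WL^w+Z_{w-1}+Q)=O(WL^w).$$

Let a superscript $h$ denote the contribution of the nodes at depth $h$. Every epoch of a node is divided into its own reigns and epochs of its parent. Hence (2) and (4) give

$$Z_w^h+Y_w^{h+1}\le Z_w^{h+1}+E^h+O(Q^h+Q^{h+1}).$$

Summing from depth $h$ to the bottom of the tree, we obtain

$$Z_w^h+\sum_{h'>h}Y_w^{h'}=O(E+Q)=O(WL^w).$$

Since $Y_w^0=Z_w^0$ and there are $O(L)$ depths, (3) follows.

*Births.* Let $1\le j\le k-1$. A birth of a $j$-bundle on a new block that is also an old block is either an old birth or is caused by a change of the new partition. There are $O(WL^{k-j})$ of these. It remains to count the different $j$-bundles on the core during each reign.

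Let $F$ be such a bundle. By Lemma 6(a), for some $\theta$ it lies on the tracks at every $\theta$-cut. By Lemma 4(b), each of its paths has deficit at most $k-j$ on $C(v)$. These $j$ restricted paths determine $F$, together with its restrictions to the $O(1)$ blocks of the core outside $C(v)$. Apply the overlay principle, and sum over $\theta$ and over all reigns. Since top nodes have disjoint cores, the outer blocks contribute at most a constant times the old births, plus $O(1)$ per reign. By (3), the total is

$$O(WL^{k-j}+Q)=O\big(WL\cdot L^{(k-1)-j}\big).$$

This is condition (ii) for level $k-1$ and weight $WL$. □

**Proof of Theorem 2.** Start from the partition of level $s$ and weight $N$, and apply Lemmas 5 and 7 alternately. We reach a coarse partition of level 1 and weight $W=NL^{s-1}\Gamma^s$. It has $O(W)$ events, so Lemma 6(c), applied to $[0,n]$, shows that there are $O(W)$ extreme paths. Hence

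$$\gamma_s(n)=O\Big((\log n)^{s-1}\,\gamma_{2^s}(\lceil C\log n\rceil)^s\Big).\tag{5}$$

Substituting (1) into (5) gives $\gamma_s(n)\le(\log n)^{O(1)}$ for every fixed width. Substituting this bound, for width $2^s$, into (5) proves the theorem. □

We can now extend the algorithmic results of [PY]. Recall that a budget is a nonincreasing function $u$, and that Mariposa seeks the plan maximizing $u(d)-c$.

**Corollary 3** *For fixed $s$, the convex Pareto curve of the* `multi-site coordinator problem` *can be computed with $N(\log N)^s(\log\log N)^{O(1)}$ arithmetic operations. An optimal plan for a convex budget $u$ can be found within the same bound, using one evaluation of $u$ per vertex.*

**Proof.** Compute the lower envelopes within each gap by sorting. Then combine the $s\times s$ matrices of distance functions along a balanced binary tree. Sums and minima of piecewise linear functions take linear time. By Theorem 2, the functions at each of the $O(\log N)$ depths have $N(\log N)^{s-1}(\log\log N)^{O(1)}$ pieces in all.

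The function $u(d)-c$ is convex and nonincreasing in both coordinates, so it is maximized at a vertex, as in [PY]. One shortest path computation recovers a plan for that vertex. □

## 5 Out on a Limb

Suppose now that the bids belong to the nodes of a query tree, and that each node ships its result to the site of its parent. If subtrees run in parallel, even a linear objective is NP-hard [PY]. So let us consider the easier case of *additive* delays, where the delay of a plan is the sum over all its bids and shipments.

Fixing the site of a centroid splits the tree into independent instances with at most half as many nodes. The halving argument therefore still gives $O(N^{1+\log s})$ vertices. Here, in contrast to Theorem 2, its exponent has the right order. The construction is a tree version of Carstensen's recursion.

**Theorem 4** *For every fixed integer $K\ge2$ there are binary query trees with $2K^2$ sites, additive delays and at most $N$ bids whose convex Pareto curves have $\Omega(N^{\log K})$ vertices.*

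**Proof.** Take the complete binary tree with node heights $h(v)\in\{1,\dots,H\}$. Each node $v$ chooses a digit $b_v\in\{0,\dots,K-1\}$. Let $x_u$ be the sum of $b_vK^{H-h(v)}$ over the leftmost path of the right subtree of $u$, and let $x_u=0$ at a leaf. Consider the objective

$$\sum_u\varepsilon^{h(u)}\Big(K^{H-h(u)}\frac{b_u(b_u+1)}2+b_u(x_u-\lambda)\Big)$$

at the times $\lambda=t+1/2$, for $t=0,\dots,K^H-1$. For small $\varepsilon$, it is minimized one height at a time, from the leaves up. Raising $b_u$ from $b$ to $b+1$ lowers the term of $u$ exactly when $(b+1)K^{H-h(u)}<\lambda-x_u$, and equality never holds. By induction, in the unique optimum every node of height $h$ chooses the $h$th most significant of the $H$ digits of $t$.

It remains to express the objective by bids. Each node $v$ contributes to $x_u$ for at most one $u$. Let the site of $v$ record the parity of $h(v)$, the digit $b_v$, and a digit $a_v$ that is to equal $b_u$. We require that $a_v=0$ at the root, that a left child have its parent's $a$, and that a right child have its parent's $b$ as its $a$.

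The root gets only bids with $a_v=0$. A shipment that respects the requirements costs $M$, and any other shipment between different sites costs $2M$, for a large $M$; shipments have no delay. The product $b_ub_v$ now becomes $a_vb_v$, which is charged to the bid of $v$ along with the terms in $b_v$ alone. Make costs and delays positive integers as before. We obtain at least $K^H$ vertices from fewer than $K^22^H$ bids. □

## 6 Conclusion

For a sequence of strides on a fixed number $s$ of sites, the worst-case size of the convex Pareto curve is $N(\log N)^{s-1+o(1)}$. The linear bound of [PY] is thus the first member of a strict hierarchy. Our bounds leave open the power of $\log\log N$, even for two sites. The constants in Theorem 2 grow quickly with $s$, so it says nothing useful when the number of sites grows substantially with the query. For trees with additive delays the degree lies between $\frac12\log s-O(1)$ and $\log s+1$, and it would be interesting to determine it.

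## References

[BCS+] A. Basit, A. Chernikov, S. Starchenko, T. Tao, and C.-M. Tran. Zarankiewicz's Problem for Semilinear Hypergraphs. *Forum of Mathematics, Sigma*, 9, 2021.

[Car] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan, 1983.

[Cha] B. Chazelle. Lower Bounds for Orthogonal Range Searching: I. The Reporting Case. *J. ACM*, 37(2), 1990.

[DSS] M. Develin, F. Santos, and B. Sturmfels. On the Rank of a Tropical Matrix. *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.

[Epp] D. Eppstein. The Parametric Closure Problem. arXiv:1504.04073, 2015.

[FS] D. Fernández-Baca and G. Slutzki. Parametric Problems on Graphs of Bounded Tree-Width. *J. Algorithms*, 16, 1994.

[GR] K. Gajjar and J. Radhakrishnan. Parametric Shortest Paths in Planar Graphs. *Proc. 60th IEEE Symp. on Foundations of Computer Science*, 2019. arXiv:1811.05115.

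[Gus] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* Memo UCB/ERL M80/22, University of California, Berkeley, 1980.

[MS] K. Mulmuley and P. Shah. A Lower Bound for the Shortest Path Problem. *J. Computer and System Sciences*, 63, 2001.

[PY] C. H. Papadimitriou and M. Yannakakis. Multiobjective Query Optimization. *Proc. 20th ACM Symp. on Principles of Database Systems*, 2001.

[SAP+] M. Stonebraker, P. M. Aoki, et al. Mariposa: A Wide-Area Distributed Database System. *VLDB Journal*, 5(1), pp. 48–63, 1996.

[WS] A. Wiernik and M. Sharir. Planar Realizations of Nonlinear Davenport–Schinzel Sequences by Segments. *Discrete & Computational Geometry*, 3, 1988.
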